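\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,breaklinks]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\CE}{CE}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Optimal Scoring Rules under Exponential Utility: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A scoring rule can reward an agent both for reporting a belief truthfully and for improving it at a cost. Liu and Saona found a weakly proper rule with payments in \([0,1]\) that maximises the incentive to acquire a signal about a binary state, for an agent with known exponential utility and an interior prior. We prove their result, including the explicit coefficients, from two elementary inequalities that compare the agent with one who knows the state. The proof needs no representation theorem, no modification of competing rules and no optimisation over coefficients. Its equality case identifies all optimal rules. For finitely many states and a prior with full support, we give a brief proof of their reduction to betting mechanisms and determine the optimal prior bound, which they left open.
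\end{abstract}

\section{Introduction}
An investor who pays an analyst for a forecast has two concerns. The forecast should be what the analyst believes, and it should rest on research that the analyst would rather avoid. A \emph{proper scoring rule} settles the first concern by tying the payment to the report and the outcome so that honesty is optimal \citep{Savage1971,GneitingRaftery2007}. The second concern calls for a choice among proper rules. With a limited budget, the investor wants the rule under which research is worth most to the analyst.

This design problem was first solved for risk-neutral agents. \citet{LiHartlineShanWu2022} bound the payment in every state and show that, with two states, an optimal rule has an expected payment that is V-shaped in the belief, with its kink at the prior. \citet{ChenYu2021} bound the expected truthful payment instead. When the information structure is known, they prove optimality of a similar shape by comparing it pointwise with every competitor.

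Risk aversion affects both concerns. Honesty can be restored by scoring in units of utility \citep{FangStinchcombeWhinston2010}. The research cost, however, is paid in money. Under exponential utility, the highest acceptable cost then depends on a ratio of expected utilities, where under risk neutrality it is a difference. \citet{LiuSaona2026} solve this problem for two states. They also show that rewriting a risk-neutral optimum in units of utility can give a suboptimal rule.

Their proof, the only one we know, has three stages. First, they represent proper rules by concave functions and supergradients. Second, they replace the concave function by two chords, build a new rule from the chords and verify its four payment bounds. Third, they maximise a ratio over three coefficients subject to five linear constraints. This last stage eliminates two variables and examines a function with three pieces, separately for priors below and above one half.

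We keep one ingredient of that proof, namely that a concave function lies above its chords. It bounds the utility gained from the signal by a fixed fraction of the utility gained from knowing the state. One observation then replaces the rest: an uninformed agent can claim to be certain of the likelier state, and so be paid exactly as a fully informed agent whenever that state occurs.

\paragraph{Main results.}
Throughout, the agent has exponential utility with a known coefficient, payments lie in \([0,1]\), the prior has full support and properness is weak. For two states, we prove that the rule of Liu and Saona is optimal for every distribution of posteriors with the given prior (Theorem~\ref{thm:binary}). This contains their Theorem~3.4 on the optimal structure and their Proposition~3.5 on the optimal coefficients. The equality case describes every optimal rule (Corollary~\ref{cor:all}).

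For finitely many states, their Theorem~4.3 reduces the problem to betting mechanisms indexed by a prior bound. We prove it as Theorem~\ref{thm:multi}. The reduction step there is theirs, and we shorten only the proof that a best bound exists. We then determine the best bounds from one piecewise linear equation (Proposition~\ref{prop:bound}), which answers a question in their conclusion. We do not revisit their classification of rules that are proper for all degrees of risk aversion.

Section~\ref{sec:preliminaries} recalls the model. Section~\ref{sec:binary} contains the short proof, Section~\ref{sec:nonbinary} treats finitely many states, and Section~\ref{sec:conclusion} closes the paper. No proof relies on a cited result.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Environment and Timing}
The model is that of \citet{LiuSaona2026}. The state \(X\) lies in \(\mathcal X=\{x_1,\ldots,x_m\}\) and has prior \(p\in\Delta(\mathcal X)\), with every \(p_i>0\). A signal produces a random posterior \(Q\), whose distribution \(F\) is arbitrary subject to \(\E[Q]=p\). The signal is informative if \(\Pr(Q\neq p)>0\).

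The principal moves first by fixing a scoring rule \(s:\Delta(\mathcal X)\times\mathcal X\to\mathbb R\). The agent chooses whether to buy the signal, makes a report \(r\), and receives \(s(r,X)\).

\subsection{Preferences and Properness}
The agent has utility \(-e^{-\theta z}\) for money \(z\), where \(\theta>0\). A random payment \(Z\) therefore has certainty equivalent \(\CE_\theta(Z)=-\frac1\theta\log\E[e^{-\theta Z}]\). Write
\[
\eps:=e^{-\theta},\qquad
A(r,x):=e^{-\theta s(r,x)},\qquad
A(r):=\bigl(A(r,x_i)\bigr)_{i=1}^m .
\]
We call \(A(r,x)\) the transformed payment. At belief \(q\), the report \(r\) is worth \(U_\theta(q,r)=-\frac1\theta\log[q\cdot A(r)]\), so the agent minimises \(q\cdot A(r)\). The function associated with \(s\) is \(G(q):=q\cdot A(q)\).

\begin{definition}[Proper and feasible rules]
A rule is \(\theta\)-proper if
\begin{equation}
G(q)\leq q\cdot A(r)\qquad\text{for all }q,r\in\Delta(\mathcal X).
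\label{eq:proper}
\end{equation}
It is feasible if, in addition, all payments lie in \([0,1]\), that is, all transformed payments lie in \([\eps,1]\).
\end{definition}

For a feasible rule, \(G\) is a minimum of linear functions with coefficients in \([\eps,1]\). It is thus concave and continuous, with values in \([\eps,1]\).

\begin{remark}
The representation in Theorems~3.1 and~4.1 of \citet{LiuSaona2026}, which follows \citet{Savage1971}, restates \eqref{eq:proper}. Indeed, \eqref{eq:proper} says that \(q\cdot A(r)=G(r)+A(r)\cdot(q-r)\) supports \(G\) from above at \(r\). Conversely, if each function \(q\mapsto q\cdot A(r)\) supports one concave function from above at \(r\), then that function is \(G\) and \eqref{eq:proper} holds. We work with \eqref{eq:proper} directly.
\end{remark}

\subsection{Information Acquisition Incentives and Optimal Design}
A fixed cost lowers the certainty equivalent by its own amount. Under a feasible rule, the most that the agent would pay for the signal is therefore
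\begin{equation}
\mathcal I_\theta(s)
=\CE_\theta\bigl(U_\theta(Q,Q)\bigr)-U_\theta(p,p)
=-\frac1\theta\log R(s),
\qquad
R(s):=\frac{\E[G(Q)]}{G(p)}.
\label{eq:incentive}
\end{equation}

\begin{definition}[Optimal rule]
A feasible rule is \(\theta\)-optimal if no feasible rule has a larger incentive \(\mathcal I_\theta\), or equivalently a smaller ratio \(R\).
\end{definition}

\section{Scoring Rules with Binary States}
\label{sec:binary}
Let \(\mathcal X=\{0,1\}\), and let \(p\), \(q\), \(r\) and \(Q\) now stand for probabilities of state \(1\). Put
\[
\mu:=\min\{p,1-p\},\qquad
h:=\mu(1-\eps),\qquad
\lambda:=\frac{\E|Q-p|}{2p(1-p)}.
\]

\subsection{Optimal Structure and Coefficients}

\begin{theorem}[Optimal binary rule; \citealp{LiuSaona2026}]
\label{thm:binary}
Fix \(\theta>0\) and \(p\in(0,1)\), and let
\[
(a^*,b^*,v^*):=\left(\frac hp,\ -\frac h{1-p},\ \eps+h\right).
\]
Set \(g(r)=a^*\) for \(r<p\) and \(g(r)=b^*\) for \(r>p\), and choose any \(g(p)\in[b^*,a^*]\). Then
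\[
s^*(r,x):=-\frac1\theta\log\bigl[v^*+g(r)(x-p)\bigr]
\]
is feasible, and its associated function \(G^*\) is affine on \([0,p]\) and on \([p,1]\). For every distribution of posteriors with mean \(p\), the rule \(s^*\) is \(\theta\)-optimal, and
\[
\mathcal I_\theta(s^*)=-\frac1\theta\log\left(1-\frac{\lambda h}{\eps+h}\right).
\]
\end{theorem}

\begin{proof}
\noindent\emph{Bound.}
Take any feasible rule \(s\). An agent who learns the state has expected transformed payment
\[
w:=pG(1)+(1-p)G(0)\geq\eps .
\]
Write \(z^+=\max\{z,0\}\). As \(G\) lies above its chords over \([0,p]\) and \([p,1]\),
\[
G(p)-G(q)\leq
\frac{(q-p)^+}{1-p}\bigl[G(p)-G(1)\bigr]
+\frac{(p-q)^+}{p}\bigl[G(p)-G(0)\bigr].
\]
Since \(\E[Q]=p\), both \((Q-p)^+\) and \((p-Q)^+\) have mean \(\lambda p(1-p)\). Hence
\begin{equation}
G(p)-\E[G(Q)]\leq\lambda\bigl[G(p)-w\bigr],
\label{eq:first}
\end{equation}
with equality if \(G\) is affine on both intervals.

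Next, let \(x\) be a state of prior probability \(1-\mu\). The report \(r=x\) earns the fully informed payment in state \(x\). Applying \eqref{eq:proper} to this report at belief \(p\) gives
\begin{equation}
G(p)-w\leq\mu\bigl[A(x,1-x)-A(1-x,1-x)\bigr]\leq h.
\label{eq:second}
\end{equation}
Using \eqref{eq:first}, \eqref{eq:second} and \(w\geq\eps\) in turn,
\begin{equation}
1-R(s)
\leq\lambda\left(1-\frac{w}{G(p)}\right)
\leq\frac{\lambda h}{w+h}
\leq\frac{\lambda h}{\eps+h}.
\label{eq:chain}
\end{equation}

\medskip
\noindent\emph{Attainment.}
The transformed payments of \(s^*\) in states \(0\) and \(1\) are \((\eps,\ \eps+h/p)\) for \(r<p\), \((\eps+h/(1-p),\ \eps)\) for \(r>p\), and a convex combination of these for \(r=p\). They lie in \([\eps,1]\) by the choice of \(h\). At belief \(q\), their expectation is \(v^*+g(r)(q-p)\), which is smallest at \(r=q\). So \(s^*\) is feasible, and \(G^*(q)=v^*+g(q)(q-p)\). This function is affine on both intervals, with \(G^*(0)=G^*(1)=\eps\) and \(G^*(p)=\eps+h\). Every inequality in \eqref{eq:chain} is therefore an equality for \(s^*\).
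\end{proof}

Substituting \(\mu=p\) and \(\mu=1-p\) gives the two coefficient triples in Proposition~3.5 of \citet{LiuSaona2026}. The shape of \(G^*\) gives their Theorem~3.4.

\begin{remark}
The number \(\lambda\) is the total variation distance between the conditional laws of \(Q\) in the two states. Inequality~\eqref{eq:first} says that the signal is worth no more than one that reveals the state with probability \(\lambda\) and otherwise reveals nothing. This is the binary case of the standard comparison of a channel with an erasure channel; see \citet{MakurSingh2023} and the references there.
\end{remark}

\subsection{All Optimal Rules}
With an uninformative signal, every feasible rule has incentive zero. Otherwise, the optimal rules can be read from \eqref{eq:chain}.

\begin{corollary}[Equality case]
\label{cor:all}
In the setting of Theorem~\ref{thm:binary}, suppose that the signal is informative. A feasible rule is \(\theta\)-optimal if and only if \(G=G^*\) at \(0\), \(p\) and \(1\), and \(G(Q)=G^*(Q)\) almost surely.
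\end{corollary}

\begin{proof}
The conditions give \(R(s)=R(s^*)\), so they are sufficient. Conversely, an optimal rule makes \eqref{eq:chain} tight. Since \(\lambda h>0\), this forces \(w=\eps\) and \(G(p)=\eps+h\), and \(w=\eps\) forces \(G(0)=G(1)=\eps\). Concavity then yields \(G\geq G^*\), while optimality yields \(\E[G(Q)]=\E[G^*(Q)]\).
\end{proof}

\subsection{Risk-Neutral Limit}
The argument also covers a risk-neutral agent. Take \(A=1-s\) and \(\eps=0\), so that the incentive is \(G(p)-\E[G(Q)]\). By \eqref{eq:first} and \eqref{eq:second}, it is at most \(\lambda\mu\), the value found by \citet[Theorem~3.1]{LiHartlineShanWu2022}. The attainment step, with \(g(p)=b^*\), shows that this value is reached by
\[
s_0^*(r,x)=
\begin{cases}
1, & x=\mathbf 1\{r\geq p\},\\
1-\mu/\Pr(X=x), & \text{otherwise}.
\end{cases}
\]
For \(\theta>0\) and the same choice at \(r=p\), the transformed payments listed in the proof equal \(1-(1-e^{-\theta})s_0^*\). Thus
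\[
s^*=-\frac1\theta\log\bigl[1-(1-e^{-\theta})s_0^*\bigr]\longrightarrow s_0^*
\qquad\text{as }\theta\to0^+,
\]
uniformly because \(s_0^*\) takes finitely many values. This recovers Corollary~3.6 and Proposition~3.7 of \citet{LiuSaona2026}.

\section{Scoring Rules with Nonbinary States}
\label{sec:nonbinary}
Beliefs are again vectors in \(\Delta(\mathcal X)\).

\subsection{Transformed Betting Mechanisms}
For a prior bound \(v\in[\eps,1]\), define the menu and its value by
\[
M_v:=\{z\in[\eps,1]^m : p\cdot z\geq v\},
\qquad
G_v(q):=\min_{z\in M_v}q\cdot z .
\]
Let \(s_v\) be any rule whose transformed payment vector at each report \(q\) attains this minimum. These are the transformed betting mechanisms of \citet{LiuSaona2026}, who credit the risk-neutral version to Li, Hartline, Shan and Wu.

\begin{theorem}[Optimal structure; \citealp{LiuSaona2026}]
\label{thm:multi}
Fix \(\theta>0\), a prior \(p\) with full support and a distribution of posteriors with mean \(p\). Every \(s_v\) is feasible, and
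\[
\max_{s\text{ feasible}}\mathcal I_\theta(s)=\max_{v\in[\eps,1]}\mathcal I_\theta(s_v),
\]
where both maxima are attained.
\end{theorem}

\begin{proof}
Under \(s_v\), the truthful report selects a best vector from the whole menu, so \(s_v\) is feasible with associated function \(G_v\). Also \(G_v(p)=v\), because \((v,\ldots,v)\in M_v\). Given a feasible \(s\), put \(v=G(p)\). By \eqref{eq:proper}, each \(A(q)\) lies in \(M_v\). Hence \(G_v\leq G\) and \(R(s_v)\leq R(s)\).

For \(v\leq v'\), a vector in \(M_v\setminus M_{v'}\) can be moved into \(M_{v'}\) by raising coordinates until its prior mean is \(v'\). No coordinate rises by more than \((v'-v)/\min_i p_i\), so \(0\leq G_{v'}-G_v\leq(v'-v)/\min_i p_i\). Thus \(R(s_v)=\E[G_v(Q)]/v\) is continuous in \(v\) and has a minimum on \([\eps,1]\).
\end{proof}

\subsection{The Optimal Prior Bound}
For a belief \(q\), cut \((0,1]\) into left-open intervals \(J_i\) of lengths \(p_i\), arranged in nondecreasing order of \(q_i/p_i\). Let \(\ell_q\) equal \(q_i/p_i\) on \(J_i\). Equivalently, with \(p(S)=\sum_{i\in S}p_i\) for \(S\subseteq\{1,\ldots,m\}\),
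\[
\ell_q(u)=\min_{S:\,p(S)\geq u}\ \max_{i\in S}\frac{q_i}{p_i},
\]
which is bounded and continuous in \(q\). Define \(\ell(u):=\E[\ell_Q(u)]\). This is a nonnegative, nondecreasing step function that can jump only at the numbers \(p(S)\).

To minimise the ratio \(\E[G_v(Q)]/v\), we look for a number \(\rho\) such that \(\E[G_v(Q)]-\rho v\) has minimum zero. This is the usual device of fractional programming \citep{Dinkelbach1967}.

\begin{proposition}[Optimal prior bound]
\label{prop:bound}
In the setting of Theorem~\ref{thm:multi}, the equation
\begin{equation}
\eps(1-\rho)=(1-\eps)\int_0^1\bigl(\rho-\ell(u)\bigr)^+\,du
\label{eq:rho}
\end{equation}
has a unique solution \(\rho\in(0,1]\), and the optimal incentive is \(-\frac1\theta\log\rho\). Let \(t_-\) and \(t_+\) be the lengths of \(\{\ell<\rho\}\) and \(\{\ell\leq\rho\}\). Then \(s_v\) is \(\theta\)-optimal if and only if
\[
v=\eps+(1-\eps)t\qquad\text{for some }t\in[t_-,t_+].
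\]
In particular, \(v=\eps+(1-\eps)p(S)\) is optimal for some set \(S\) of states.
\end{proposition}

\begin{proof}
Both sides of \eqref{eq:rho} are continuous in \(\rho\). On \([0,1]\), the left side decreases strictly from \(\eps\) to \(0\), while the right side starts at \(0\) and is nondecreasing. This gives the unique solution.

Write \(v=\eps+(1-\eps)t\) with \(t\in[0,1]\). We first verify that
\begin{equation}
G_v(q)=\eps+(1-\eps)\int_0^t\ell_q(u)\,du ,
\label{eq:greedy}
\end{equation}
which is the greedy knapsack solution \citep{Dantzig1957} also used by Liu and Saona. Substituting \(z_i=\eps+(1-\eps)y_i\), we must minimise \(q\cdot y\) over \(y\in[0,1]^m\) with \(p\cdot y\geq t\). For \(t=0\), the minimum is zero. For \(t>0\), let \(c=\ell_q(t)\), and let \(\bar y_i\) be the fraction of \(J_i\) that lies in \((0,t]\). Then \(p\cdot\bar y=t\) and \(q\cdot\bar y=\int_0^t\ell_q\). Moreover, \(\bar y_i=1\) when \(q_i<cp_i\), and \(\bar y_i=0\) when \(q_i>cp_i\). Every admissible \(y\) therefore satisfies \(q\cdot(y-\bar y)\geq c\,p\cdot(y-\bar y)\geq0\), which proves \eqref{eq:greedy}.

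Taking expectations in \eqref{eq:greedy} and using \eqref{eq:rho},
\[
\begin{aligned}
\E[G_v(Q)]-\rho v
&=\eps(1-\rho)-(1-\eps)\int_0^t(\rho-\ell)\\
&=(1-\eps)\left[\int_0^t(\ell-\rho)^++\int_t^1(\rho-\ell)^+\right].
\end{aligned}
\]
Hence \(R(s_v)\geq\rho\). As \(\ell\) is nondecreasing, equality holds exactly when \(t\in[t_-,t_+]\). By Theorem~\ref{thm:multi}, \(\rho\) is the least ratio among all feasible rules. Finally, \(t_-\) is \(0\), \(1\) or a jump point of \(\ell\), so it has the form \(p(S)\).
\end{proof}

\begin{remark}
With two states, the two ratios \(Q_i/p_i\) have mean \(1\), and their absolute difference has mean \(2\lambda\). The function \(\ell_Q\) equals the smaller ratio on \((0,\mu]\), the ratio of the likelier state on \((\mu,1-\mu]\), and the larger ratio on \((1-\mu,1]\). So \(\ell\) takes the values \(1-\lambda\), \(1\) and \(1+\lambda\) on these intervals. Equation~\eqref{eq:rho} gives \(\rho=1-\lambda h/(\eps+h)\), and \(t_-=t_+=\mu\) when \(\lambda>0\). The optimal bound is then \(\eps+h\), in agreement with Theorem~\ref{thm:binary}.
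\end{remark}

\section{Conclusion}
\label{sec:conclusion}
In the binary model, three facts limit the incentive. The signal yields at most a fraction \(\lambda\) of the utility gain from knowing the state, guessing the likelier state forgoes at most \(h\) of that gain, and no payment exceeds \(1\). One rule makes all three tight, whatever the signal. With more states, the optimal prior bounds are determined by \eqref{eq:rho} and depend on the signal only through the step function \(\ell\).

\section*{Generative AI Statement}
The arguments and the text of this paper were produced by Claude, an AI model.

\end{document}
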